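# A Sharp Dimension Threshold for the Quadratic Inference Function Estimator in Gaussian Linear Models with Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smooth-threshold variable selection based on quadratic inference functions (QIF) starts from the global minimizer of the QIF. We determine how many covariates this minimizer can tolerate in a linear model with $n$ subjects, a fixed number $m$ of visits, Gaussian errors, and $p$ Gaussian covariates drawn independently at each visit. For the exchangeable basis, the three-matrix AR-1 basis, and the two-matrix AR-1 basis with even $m$, the rate $\sqrt{p/n}$ holds for all $p\le cn$ with a small constant $c$. For the two-matrix AR-1 basis with odd $m$ and independent errors of equal variance, there is a sharp transition at $4p^5\log n=(mn)^4$. Below it the rate is $\sqrt{p/n}$. Above it, for $p\le n^{1-\epsilon}$, the estimation error tends to infinity, although the model and the working correlation are both correct. For equivariant versions of the estimator, the transition also changes the signal strength needed for consistent selection.

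## KEYWORDS

Quadratic Inference Functions; Continuous Updating; Diverging Number of Parameters; Phase Transition; Variable Selection

## 1. Introduction

Marginal regression models for longitudinal data are usually fitted by generalized estimating equations (Liang and Zeger, [1]). The quadratic inference function (QIF) of Qu *et al.* [2] replaces the inverse working correlation by a few basis matrices and combines the resulting scores. Its minimizer is a continuous updating estimator in the sense of Hansen *et al.* [3], who observed in simulations that such estimators occasionally take extreme values.

Tian and Xue [4] combined the QIF with the smooth-threshold equations of Ueki [5]. Their procedure, SGEE-QIF, retains the variables whose full-model QIF estimates exceed a cutoff. They assume that this initial estimator has error $O_P(\sqrt{p/n})$ when $p^2/n\to0$, and they state selection consistency when $p^3/n\to0$. Any extension of their theory to larger $p$ therefore depends on the global minimizer of the QIF.

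The consistency results that we know for this minimizer do not go beyond $p$ of order $\sqrt n$. Cho and Qu [6] studied the penalized QIF in diverging dimension, and the extension by Wang *et al.* [7] allows $o(n^{1/4})$ linear covariates. Chang *et al.* [8] proved consistency of generalized empirical likelihood, including continuous updating, with nearly $n^{1/2}$ moment conditions. These papers cover much more general models than ours. Gauss and Nagler [9] reach $p\log p=o(n)$ for roots of estimating equations under a curvature condition, but their equations contain no inverted sample covariance. Boot and Ligtenberg [10] allow proportionally many moments, but study the criterion at the true parameter.

In this paper we find the limit for Gaussian errors and Gaussian covariates that are independent across visits. Let $N=mn$. Our results are as follows: 1) under an algebraic condition on the basis, the rate $\sqrt{p/n}$ holds for $p\le cn$; 2) the condition fails for the two-matrix AR-1 basis with odd $m$, and then, for independent errors of equal variance and $p\le n^{1-\epsilon}$, the error jumps from order $\sqrt{p/n}$ to infinity at
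$$p^*=\left(\frac{N^4}{4\log n}\right)^{1/5};$$
3) above $p^*$, with an equivariant initial estimator, no tuning of SGEE-QIF recovers a sparse model whose weakest signal is $O(\sqrt{\log p/p})$.

Section 2 gives the model and the two theorems. Section 3 draws the consequences for the basis matrices and the tuning parameters. Section 4 discusses the limitations. All proofs are in the **Appendix**.

## 2. Dimension Limits for the QIF Estimator

### 2.1. Model and Notation

Subject $i$ has a response $Y_i\in\mathbb R^m$ and an $m\times p$ covariate matrix $X_i$, with
$$Y_i=X_i\beta_0+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
Here $m\ge2$ is fixed, $N=mn$ and $p=p_n\to\infty$. We write $\|\cdot\|$ for the Euclidean and operator norms. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one.

### 2.2. Quadratic Inference Functions

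Fix linearly independent symmetric $m\times m$ matrices $M_1=I,M_2,\dots,M_K$. With a constant working variance, the extended score $g_i(\beta)$ stacks the vectors $X_i^\top M_k(Y_i-X_i\beta)$, $k\le K$, and
$$Q_n(\beta)=\Big(\sum_i g_i\Big)^{\top}\Big(\sum_i g_ig_i^\top\Big)^{-1}\Big(\sum_i g_i\Big). \tag{2.2}$$
A generalized inverse is used if necessary.

The parameter space $\Theta$ contains a ball of fixed radius $R_0>0$ about $\beta_0$. A *QIF estimator* is any measurable $\hat\beta\in\Theta$ with $Q_n(\hat\beta)\le\inf_\Theta Q_n+1$. This includes exact minimizers and avoids the question of attainment.

The *two-matrix AR-1 basis* consists of $I$ and the matrix with ones on the two diagonals adjacent to the main diagonal and zeros elsewhere.

### 2.3. Asymptotic Properties

We use the following conditions.

(C1). The $N$ rows of $X_1,\dots,X_n$ are independent $N(0,I_p)$ vectors.

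(C2). The $\varepsilon_i$ are independent $N(0,\Sigma)$ vectors, independent of the covariates, where $\Sigma$ is fixed and positive definite.

(C3). No vector $v\neq0$ satisfies $M_kv=m^{-1}\operatorname{tr}(M_k)v$ for all $k$.

By a linear change of parameter, both theorems extend to rows with any positive definite covariance $V$, if distances are measured by $\|V^{1/2}(\beta-\beta_0)\|$.

**Theorem 1.** Under conditions C1-C3 there are constants $c,C>0$ such that, if $p\le cn$, then with high probability
$$\|\hat\beta-\beta_0\|\le C\sqrt{p/n}.$$

The order of $p$ cannot be increased, since $\beta_0$ is not determined by $X_1\beta_0,\dots,X_n\beta_0$ when $p>N$. Our main result concerns a standard basis for which C3 fails.

**Theorem 2.** Suppose that C1 and C2 hold with $\Sigma=\sigma^2I$, that $m\ge3$ is odd, and that the two-matrix AR-1 basis is used. Let $p\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, and put
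$$\tau_n=\frac{4p^5\log n}{N^4}.$$

1) If $\limsup\tau_n<1$, then $\|\hat\beta-\beta_0\|\le C\sqrt{p/n}$ with high probability.

2) If $\liminf\tau_n>1$ and $\Theta=\mathbb R^p$, then $\|\hat\beta-\beta_0\|\to\infty$ in probability.

3) If $\tau_n\to\infty$, then for every $\Theta$ as in Section 2.2, compact or not, $\|\hat\beta-\beta_0\|\ge c$ with high probability.

**Remark:** The threshold has the following informal explanation. Let $v=(1,0,-1,0,1,\dots)^\top$, so that $M_2v=0$, and move $\beta$ far in the direction $X_j^\top v$. The score of subject $j$ becomes very large and almost parallel to the mean score. The weighting matrix then discounts exactly the direction that would reveal the error, and the move costs only $(N/p)^2$.

The rest of $Q_n$ behaves like a new copy of the overidentification statistic, with standard deviation $\sqrt{2p}$. The best of the $n$ subjects lowers it by $2\sqrt{p\log n}$. Cost and gain are equal when $\tau_n=1$.

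At the threshold, both quantities are about $n^{2/5}$, while the minimum of $Q_n$ is about $n^{4/5}$. The proof reaches this precision by comparing near and distant parameters with a common random centre that is never evaluated.

## 3. Consequences for the Selection Procedure

### 3.1. Choosing the Basis Matrices

For the exchangeable basis, $M_2$ has trace zero and eigenvalues $m-1$ and $-1$, so C3 holds.

For the two-matrix AR-1 basis, $M_2$ has trace zero and eigenvalues $2\cos\{k\pi/(m+1)\}$, $k\le m$. Hence C3 holds if and only if $m$ is even.

The exact AR-1 inverse also involves the corner matrix $M_3=\operatorname{diag}(1,0,\dots,0,1)$, which is listed in [4] but is often omitted as a boundary correction. For $m\ge3$, the number $2/m$ is not an eigenvalue of $M_3$, so the three-matrix basis satisfies C3. In the setting of Theorem 2, keeping this one matrix raises the admissible dimension from order $(n^4/\log n)^{1/5}$ to order $n$.

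### 3.2. Choosing the Tuning Parameters

SGEE-QIF uses the weights $\hat\delta_j=\min(1,\lambda/|\hat\beta_j|^{1+\gamma})$, so its active set is
$$\hat A=\{j:|\hat\beta_j|>\lambda^{1/(1+\gamma)}\}.$$
Let $A_0\ne\emptyset$ be the support of $\beta_0$, and let $\beta_{\min}=\min_{j\in A_0}|\beta_{0j}|$.

**Corollary 1.** Let $\Theta=\mathbb R^p$, and let $\hat\beta$ be chosen equivariantly under translations and rotations of $\beta$.

1) In the setting of Theorem 1 or of Theorem 2 (1), $P(\hat A=A_0)\to1$ whenever $C\sqrt{\log p/n}\le\lambda^{1/(1+\gamma)}\le\beta_{\min}/2$.

2) In the setting of Theorem 2 (2), suppose that $|A_0|\le p/2$ and $\beta_{\min}=O(\sqrt{\log p/p})$. Then with high probability no pair $(\lambda,\gamma)$ gives $\hat A=A_0$.

Part 2 covers every data-driven choice of the tuning parameters, including BIC.

## 4. Discussion

In the Gaussian linear model considered here, the QIF estimator attains the rate $\sqrt{p/n}$ far beyond $p=\sqrt n$. How far depends on an algebraic property of the basis, and with the two-matrix AR-1 basis it can depend on the parity of the number of visits.

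Theorem 2 uses $\Sigma=\sigma^2I$ in an essential way, because near and distant residuals must have the same law. We do not determine the threshold for correlated errors when C3 fails, or the behaviour when $\tau_n\to1$. Our results concern the global minimizer and the selected set. They do not address asymptotic normality or local minimizers reached from a consistent starting value.

The failure is a large-sample effect. For the sizes $m=5$, $n=120$ and $p=19$ used in [4], $\tau_n$ is below $10^{-3}$.

## Appendix. Proof of Theorems

### Preliminaries

Since $Q_n$ depends only on the span of the basis, we assume that $M_1=I$ and $\operatorname{tr}(M_kM_l)=m\,1\{k=l\}$. Then C3 says that $M_2,\dots,M_K$ have no common null vector.

Stack the data into $X\in\mathbb R^{N\times p}$ and $Y,\varepsilon\in\mathbb R^N$. A vector $u\in\mathbb R^N$ has blocks $u_i\in\mathbb R^m$, and $m\times m$ matrices act blockwise. A subscript $S\subset\{1,\dots,n\}$ selects the blocks in $S$. For $u,r\in\mathbb R^N$ and $z\in\mathbb R^n$, write
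$$|u|_\infty=\max_i\|u_i\|,\qquad [u,r]=(u_i^\top r_i)_{i\le n},\qquad zu=(z_iu_i)_{i\le n}.$$
Put $Z=(M_1X,\dots,M_KX)$, $D=(\varepsilon,X)$, and
$$L(u,r)=2\langle u,r\rangle-\|[u,r]\|^2,\qquad F(r)=\max_{\nu}L(Z\nu,r).$$
Then $Q_n(\beta)=F(Y-X\beta)$; this is the dual form of Newey and Smith [11]. The function $F$ is invariant under rescaling of $r$. Hence $Q_n(\beta)=F(Dw)$, where $w=(w_0,d)$ is the unit vector in the direction $(1,\beta_0-\beta)$.

We use three standard Gaussian facts [12,13].

(G1). If $G$ is a standard Gaussian $k\times l$ matrix and $A$ is fixed, then with probability at least $1-2e^{-x}$,
$$\|G^\top AG-\operatorname{tr}(A)I\|\le C\|A\|\{\sqrt{k(l+x)}+l+x\}.$$

(G2). Let $f=b^\top g+g^\top Bg$, with $g$ standard Gaussian and $B$ symmetric, and let $s_f^2=\operatorname{Var}f$. Then
$$P(|f-Ef|>s_f\sqrt{2x}+2\|B\|x)\le2e^{-x}.$$
If $\kappa\to\infty$ and $\kappa\|B\|=o(s_f)$, then $P(f\le Ef-\kappa s_f)=e^{-(1+o(1))\kappa^2/2}$. These follow from the explicit moment generating function, by Chernoff's bound and the Gärtner–Ellis theorem.

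(G3). A 1-Lipschitz function of $g$ differs from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. The distance from $g$ to a set of Gaussian measure $\pi_0$ exceeds $\sqrt{2\log(1/\pi_0)}+x$ with probability at most $e^{-x^2/2}$.

Let $\Lambda(k)=k\log(en/k)$ and $\Lambda(0)=0$.

**Lemma 1.** Assume C1, C2 and $p\le n$. With high probability,
$$\|Z^\top Z-NI\|+\|Z^\top\varepsilon\|\le C\sqrt{np},\qquad Q_n(\beta_0)\le(K+1)p, \tag{A.1}$$
and for all $k$ and all sets $J$ of $k$ subjects,
$$\|X_JX_J^\top-pI\|\le C\{\sqrt{p\Lambda(k)}+\Lambda(k)\},\qquad\|\varepsilon_J\|^2\le C\Lambda(k). \tag{A.2}$$
On this event, let $r=Dw$ with $\|w\|\le2$, and let $u=Z\nu$. For every $T>0$,
$$\sum_{i:\|r_i\|\le T}\|u_i\|^2\|r_i\|^2\le C(n+pT^2)\|\nu\|^2. \tag{A.3}$$
Suppose also that $F(r)\le(K+1)p+1$ and that $\|r_i\|\le T$ whenever $u_i\ne0$. Then the vector $a$ formed by the first $p$ coordinates of $\nu$ satisfies
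$$|\langle a,d\rangle|\le C\big(\sqrt{p/n}+pT/n\big)\|\nu\|. \tag{A.4}$$

*Proof.* The norm bounds follow from (G1), with a union bound over the at most $e^{\Lambda(k)}$ sets of each size.

We have $Q_n(\beta_0)=\mathbf 1^\top P\mathbf 1$ for a projection $P$ of rank at most $Kp$. As in [10], multiply the $\varepsilon_i$ by independent random signs. This preserves the law and replaces $\mathbf 1$ by the sign vector. The conditional mean is then at most $Kp$ and the conditional variance at most $2Kp$, which completes (A.1).

For (A.3), take $\|\nu\|=1$, and let $k_0$ be the largest integer in $[0,n]$ with $\Lambda(k_0)\le p$. By (A.2), any $k$ blocks of $u$ or $r$ have total squared norm at most $C\{p+\Lambda(k)\}$. The indices of the $k_0$ largest blocks of $u$ and of $r$ therefore contribute at most $CpT^2$. For $k>k_0$, the $k$th largest squared block norm is at most $C\log(en/k)$. By the Cauchy-Schwarz inequality, the other indices contribute at most $C\sum_k\log^2(en/k)\le Cn$.

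Finally, $\langle u,r\rangle^2\le F(r)\|[u,r]\|^2$, and $\langle u,r\rangle=N\langle a,d\rangle+O(\sqrt{np}\,\|\nu\|)$ by (A.1). With (A.3), this gives (A.4). ∎

### Proof of Theorem 1

Let $w=(w_0,d)$ correspond to $\hat\beta$, and put $r=Dw$. Then $F(r)\le(K+1)p+1$. We may assume $d\neq0$, and we set $a=d/\|d\|$.

Let $k$ be the largest integer in $[0,n]$ with $\Lambda(k)\le c_1p$, and let $S$ index the $k$ largest blocks of $r$. For a small constant $c_1$, (A.2) places the eigenvalues of $X_SX_S^\top$ in $[p/2,2p]$.

By C3, the matrix $H=\sum_{l\ge2}M_l^2$ is invertible. Hence there are vectors $b_l$ with $\|b_l\|\le C$ and $X_Sb_l=-M_lH^{-1}X_Sa$. The vector $u=Xa+\sum_{l\ge2}M_lXb_l$ vanishes on $S$. (If $k=0$, take $b_l=0$.)

Outside $S$ we have $\|r_i\|^2\le T^2:=C\log\{en/(k+1)\}$, and
$$pT^2\le C(k+1)\log^2\{en/(k+1)\}\le Cn.$$
So (A.4) gives $\|d\|\le C\sqrt{p/n}$. If $p\le cn$ with $c$ small, then $w_0\ge1/2$, and $\|\hat\beta-\beta_0\|=\|d\|/w_0\le C\sqrt{p/n}$. ∎

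### Proof of Theorem 2

By scaling, take $\sigma=1$. Write $M$ for the normalized $M_2$, so that $Z=(X,MX)$. The matrix $M$ has a unit null vector $v$. It also satisfies $UMU=-M$ for $U=\operatorname{diag}(1,-1,1,\dots)$.

First suppose that $p\le n^{0.65}$, so that only part 1 is at issue. Apply (A.4) with $u=Xd/\|d\|$ and $T=C(\sqrt{\log n}+\sqrt p\,\|d\|)$. This gives $\|d\|\le C\sqrt{p/n}+o(\|d\|)$, which proves part 1 in this range.

By passing to subsequences, we may now assume $n^{0.65}\le p\le n^{1-\epsilon}$. Put
$$\zeta=N/p\ge n^\epsilon,\qquad T=\zeta^{2/3}.$$
The symbol $\tilde O$ hides a constant and a power of $\log n$ that depend only on $m$ and $\epsilon$. For vectors and matrices it refers to the norm.

Let $S$ be a set of $q\le p/\zeta$ subjects. Let $E_S\subset\mathbb R^p$ be the row space of $X_S$, let $\Pi$ be the projection onto $E_S^\perp$, and let $\mathcal H_S=\mathbb R\times E_S$. Write $u^-$ for $u$ with its blocks in $S$ set to zero. For $w\in\mathcal H_S$, define
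$$B=MX\Pi X^\top M/N,\qquad W_S(w)=(Dw)^\top B\,Dw-p\|w\|^2.$$
The rows of $X\Pi$ in $S$ vanish, so $Dw$ may be replaced here by $(Dw)^-$.

Let $\mathcal F_S=\sigma(X_S,X\Pi)$. Given $\mathcal F_S$, the restriction of $D_{S^c}$ to $\mathcal H_S$ is a standard Gaussian matrix. This is where $\Sigma=I$ is essential.

Lemmas 2 and 3 prepare for Lemma 4, which reduces $Q_n$ to $W_S(w)+q\zeta^2$ plus a common centre. Lemmas 5 and 6 then find the extreme values of $W_S$.

**Lemma 2.** With high probability, for all disjoint sets $S,J$ and all $a\in E_S$,
$$\|X_Ja\|^2\le C(|S|+|J|)\|a\|^2\log n, \tag{A.5}$$
and for all $\nu$, all $w\in\mathbb R^{p+1}$ and all $J$ with $|J|\ge(1-c)n$,
$$\|[Z\nu,Dw]_J\|^2\ge cn\|\nu\|^2\|w\|^2. \tag{A.6}$$

*Proof.* Given $X_S$, the restriction of $X_J$ to $E_S$ is standard Gaussian. So (A.5) follows from (G1) and a union bound.

For (A.6), take unit vectors $\nu,w$ and put $z=[Z\nu,Dw]$. The cross-covariance of $Z_i\nu$ and $D_iw$ is a combination of $I$ and $M$, and hence symmetric. Wick's formula gives $Ez_i^2\ge m$, and $Ez_i^4\le C$. By the Paley–Zygmund inequality, $E\min(|z_i|,1)\ge c_0>0$.

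Hoeffding's inequality gives $\sum_i\min(|z_i|,1)\ge c_0n/2$ on a net of fixed small mesh, since the net has $e^{O(p)}$ points and $p=o(n)$. The sum is $Cn$-Lipschitz in $(\nu,w)$, so it is at least $c_0n/3$ for all unit $\nu,w$. Deleting at most $c_0n/6$ terms and applying the Cauchy-Schwarz inequality proves (A.6). ∎

The next lemma constructs an approximate saddle point of $L$ in which no subject is exceptional.

**Lemma 3.** Let $(y,X)$ be a standard Gaussian $N\times(p+1)$ array, and put $b^1=X^\top My/N$. There are measurable functions $\bar a,\bar b,\bar\eta\in\mathbb R^p$ of $(y,X)$ and a set $\mathcal G$ of measure $1-o(1)$ with the following property. Write
$$\bar u=X\bar a+MX\bar b,\quad\bar r=y+X\bar\eta,\quad\bar z=[\bar u,\bar r],\quad\phi=(1-\bar z)\bar r,\quad\psi=(1-\bar z)\bar u.$$
On $\mathcal G$ we have $\|X\|\le C\sqrt n$ and $|y|_\infty\le\log n$, and:

1) each $x\in\{\bar a,\bar b,\bar\eta,b^1\}$ satisfies $\|x\|\le C\zeta^{-1/2}$ and $|Xx|_\infty=\tilde O(\zeta^{-1/2})$, so that $\max_i|\bar z_i|=\tilde O(\zeta^{-1/2})$;

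2) $\|Z^\top\phi\|+\|X^\top\psi\|\le1$;

3) $\psi=MXb^1+\tilde O(\sqrt{p/\zeta})$;

4) $\langle\phi,y\rangle=N+\tilde O(n\zeta^{-1/2})$ and $\langle\phi,My\rangle=\tilde O(\sqrt n)$.

*Proof.* For $\xi=(a,b,\eta)$, put $u=Xa+MXb$, $r=y+X\eta$ and $z=[u,r]$. Define
$$\Phi(\xi)=\frac1N\begin{pmatrix}X^\top\{(1-z)r\}\\X^\top M\{(1-z)r\}\\X^\top\{(1-z)u\}\end{pmatrix},\qquad\mathcal J=\begin{pmatrix}-I&0&I\\0&-I&0\\I&0&0\end{pmatrix}.$$
Set $\xi^0=0$ and $\xi^{k+1}=\xi^k-\mathcal J^{-1}\Phi(\xi^k)$. Then $\xi^1=(0,b^1,-X^\top y/N)$.

The iterates have two symmetries. The map $y\mapsto-y$ sends $\xi^k$ to $-\xi^k$. The map $(y,X)\mapsto(Uy,UX)$ sends $(a^k,b^k,\eta^k)$ to $(a^k,-b^k,\eta^k)$. Both leave $z$ unchanged.

By (G1), applied also conditionally on $y$, there is a set $\mathcal G_0$ of measure $1-o(1)$ on which the norm bounds of (A.1) and (A.2) hold with $y$ in place of $\varepsilon$, and
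$$|y|_\infty\le\log n,\qquad\|y\|^2=N+\tilde O(\sqrt n),\qquad\sum_iZ_i^\top y_iy_i^\top Z_i=NI+\tilde O(\sqrt{np}).$$
Intersecting $\mathcal G_0$ with its images, we make it invariant under both symmetries.

Call $\xi$ *flat* if $|Xa|_\infty+|Xb|_\infty+|X\eta|_\infty=\tilde O(\zeta^{-1/2})$. At a flat point, the differentials of $(1-z_i)r_i$ and $(1-z_i)u_i$ equal $dr_i-y_iy_i^\top du_i$ and $du_i$, up to errors $\tilde O(\zeta^{-1/2})(\|du_i\|+\|dr_i\|)$. Hence $\Phi'=\mathcal J+\tilde O(\zeta^{-1/2})$ on any segment between flat points.

Also $\|\xi^1\|\le C\zeta^{-1/2}$. So if $\xi^0,\dots,\xi^k$ are flat, the mean value inequality gives
$$\Phi(\xi^k)=\tilde O(\zeta^{-(k+1)/2}),\qquad\xi^{k+1}-\xi^1=\tilde O(\zeta^{-1}). \tag{A.7}$$

We need the following consequence of (G3). Suppose that $f$ is $\ell$-Lipschitz on an invariant set and changes sign under one of the two symmetries. Then $|f|\le\ell\log n$ on that set, outside a subset of measure $2e^{-(\log n)^2/2}$. Indeed, extend $f$ to an $\ell$-Lipschitz function on the whole space and antisymmetrize it. The result still extends $f$ and has mean zero.

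We claim that, for each fixed $k$, there is an invariant set $\mathcal G_k\subset\mathcal G_0$ of measure $1-o(1)$ on which $\xi^0,\dots,\xi^k$ are flat and $\xi^k$ is $\tilde O(n^{-1/2})$-Lipschitz in the entries of $(y,X)$. This is clear for $k=0$.

Assume the claim for $k$. On $\mathcal G_k$, the vectors $u$ and $r$ at $\xi^k$ are $\tilde O(1)$-Lipschitz and have blocks of norm $\tilde O(1)$. The same then holds for $(1-z)r$ and $(1-z)u$. Since $\|X\|\le C\sqrt n$, both $\Phi(\xi^k)$ and $\xi^{k+1}$ are $\tilde O(n^{-1/2})$-Lipschitz.

The rows of $X$ have norm at most $C\sqrt p$, and $\|\xi^{k+1}\|\le C\zeta^{-1/2}$ by (A.7). So each entry of $Xa^{k+1}$, $Xb^{k+1}$ and $X\eta^{k+1}$ is $\tilde O(\zeta^{-1/2})$-Lipschitz. Each is also odd in $y$. A union bound shows that $\xi^{k+1}$ is flat on an invariant subset of measure $1-o(1)$, which proves the claim.

Take $(\bar a,\bar b,\bar\eta)=\xi^k$ with $k=\lceil4/\epsilon\rceil$. Parts 1-3 and the first half of part 4 follow from flatness and (A.7). Finally, $\langle\phi,My\rangle$ is $\tilde O(\sqrt n)$-Lipschitz on $\mathcal G_k$ and changes sign under the second symmetry. This gives the second half of part 4. ∎

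**Lemma 4.** There are a random variable $\mu$ and numbers
$$\mathcal E_q=\tilde O\big(q\zeta^{5/3}+\zeta^{4/3}+\sqrt{(q+1)p/\zeta}\big)$$
such that, with high probability, the following hold for every $S$ with $q=|S|\le p/\zeta$ and every unit vector $w=(w_0,d)\in\mathcal H_S$.

1) Let $\eta\perp E_S$, $\|\eta\|\le1$ and $r=Dw+X\eta$. If $\|r_j\|\ge T$ for $j\in S$ and $\|r_i\|\le2T$ for $i\notin S$, then
$$F(r)\ge\mu+W_S(w)+q\zeta^2+cn\zeta^{-1/3}(\|\eta\|-C\zeta^{-1/2})_+^2-\mathcal E_q.$$

2) If $\|(MDw)_S\|\le\sqrt q\log n$, then some $\eta$ with $\|\eta\|\le C\zeta^{-1/2}$ satisfies
$$F(Dw+X\eta)\le\mu+W_S(w)+q\zeta^2+\mathcal E_q.$$

*Proof.* Write $t=\sqrt{q+1}$ and $y=(Dw)^-$.

*Step 1: a reference data set.* In the notation of Lemma 3, let
$$\bar\mu=L(\bar u,\bar r)-N\|b^1\|^2+p.$$
For a design $X'$, let $\mu(X')$ be the smallest median of $\bar\mu(y',X')$ over standard Gaussian $y'$. Call $X'$ *regular* if $P\{(y',X')\in\mathcal G\}\ge5/6$. The function $\mu(\cdot)$ is bounded on regular designs, and $X$ is regular with high probability. Put $\mu=\mu(X)$.

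Consider part 1. Among the regular designs $\tilde X$ with $\tilde X_S=X_S$ and $\tilde X\Pi=X\Pi$, choose one that maximizes $\mu(\tilde X)$ to within 1. The choice depends only on $\mathcal F_S$, and $\mu(\tilde X)\ge\mu-1$ if $X$ is regular. (All choices in this step can be made universally measurable.) The set
$$\{y':(y',\tilde X)\in\mathcal G,\ \bar\mu(y',\tilde X)\ge\mu(\tilde X)\}$$
has Gaussian measure at least $1/3$, and so does its projection onto the blocks outside $S$.

Condition on $\mathcal F_S$ and fix $w$. By (G3), except with probability $e^{-ct^2\log^2n}$, this set contains a point $\bar y$ with $\|y-\bar y^-\|\le t\log n$. Choose $\bar y$ as a function of $\mathcal F_S$ and $y$. From now on, all quantities of Lemma 3 refer to $(\bar y,\tilde X)$. Since $|\bar y|_\infty\le\log n$,
$$y-\bar y=\tilde O(t),\qquad\bar\mu\ge\mu-1. \tag{A.8}$$
For part 2, minimize $\mu(\tilde X)$ and reverse the inequality that defines the set. This gives (A.8) with $\bar\mu\le\mu+1$ instead.

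Given $\mathcal F_S$ and $y$, the vector $\phi$ is fixed, while $D_{S^c}$ is still standard Gaussian on $\mathcal H_S\cap w^\perp$. Hence, except with probability $2e^{-ct^2\log^2n}$,
$$|\langle\phi,(Dw')^-\rangle|+|\langle M\phi,(Dw')^-\rangle|=\tilde O(t\sqrt n)\|w'\|\quad\text{for all }w'\in\mathcal H_S\cap w^\perp. \tag{A.9}$$

Take a union bound over $S$ and over an $n^{-2}$-net of the unit sphere of $\mathcal H_S$. For each $q$ there are $e^{O(t^2\log n)}$ cases. Give each unit $w$ the reference data of its nearest net point. Then (A.8) and (A.9) hold for all $S$ and $w$ with high probability. The rest of the proof is deterministic.

*Step 2: an expansion of $L$.* For each $x$ in Lemma 3 (1), (A.2) gives
$$\|(I-\Pi)x\|\le C\|X_Sx\|/\sqrt p=\tilde O(\sqrt{q/n}). \tag{A.10}$$
Put $u_*=X\Pi\bar a+MX\Pi\bar b$ and $r_*=y+X\Pi\bar\eta$. Both vanish on $S$. By (A.8) and (A.10), the differences $e_u=u_*-\bar u$ and $e_r=r_*-\bar r$ are $\tilde O(t)$.

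Let $r=Dw+X\eta$ with $\eta\perp E_S$ and $\|\eta\|\le1$. Let $u=u_*+Z\nu$ and $z=[u,r]$, and let $(a,b)$ be the projection of $\nu$ onto $E_S\times E_S$. Assume that either $b=0$ or $\|(Mr)_S\|\le\sqrt q\log n$. Expanding the quadratic gives the identity
$$L(u,r)=\sum_{j\in S}(2z_j-z_j^2)+L(\bar u,\bar r)+2\langle\psi,r^--\bar r\rangle+2\langle\phi,u^--\bar u\rangle+2I_1-I_2,$$
where
$$I_1=\langle(1-\bar z)(u^--\bar u),\,r^--\bar r\rangle,\qquad I_2=\|[u^-,r^-]-\bar z\|^2.$$

Consider the term with $\psi$. Since $X\eta=\tilde X\eta$, Lemma 3 (2) gives $\langle\psi,r^--\bar r\rangle=\langle\psi,y-\bar y\rangle+O(1)$. We have $B\bar y=M\tilde X\Pi b^1$. So Lemma 3 (3) and (A.10) give
$$\psi=B\bar y+\tilde O(\sqrt{p/\zeta}+t),\qquad\bar y^\top B\bar y=N\|b^1\|^2+\tilde O(q).$$
Also $2\langle B\bar y,y-\bar y\rangle=y^\top By-\bar y^\top B\bar y+\tilde O(t^2)$. Therefore
$$L(\bar u,\bar r)+2\langle\psi,r^--\bar r\rangle=\bar\mu+W_S(w)+\tilde O(t\sqrt{p/\zeta}+t^2).$$

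Now consider the term with $\phi$. By Lemma 3 (2),
$$\langle\phi,u^--\bar u\rangle=\langle\phi,(Xa+MXb)^-\rangle+O(1+\|\nu\|).$$
Split $(0,a)$ and $(0,b)$ into their components along $w$ and orthogonal to $w$. By (A.8), (A.9) and Lemma 3 (4),
$$\langle\phi,(Xa+MXb)^-\rangle=\zeta'p\langle a,d\rangle+\tilde O(t\sqrt n\,\|(a,b)\|),$$
where $\zeta'=\langle\phi,y\rangle/p=\zeta+\tilde O(\zeta^{1/2})$. On the other hand, (A.2) gives
$$\sum_{j\in S}z_j=\langle X_Sa,w_0\varepsilon_S+X_Sd\rangle+\langle X_Sb,(Mr)_S\rangle=p\langle a,d\rangle+\tilde O(t\sqrt p\,\|(a,b)\|).$$
Combining these estimates, we obtain
$$\begin{aligned}L(u,r)={}&\bar\mu+W_S(w)+\sum_{j\in S}\{2(1+\zeta')z_j-z_j^2\}+2I_1-I_2\\&+\tilde O\big(t\sqrt{\zeta n}\,\|(a,b)\|+\|\nu\|+t\sqrt{p/\zeta}+t^2\big).\end{aligned} \tag{A.11}$$

*Step 3: proof of part 1.* Let $a\in E_S$ solve $X_ja=\zeta r_j/\|r_j\|^2$ for $j\in S$. By (A.2), $n\|a\|^2\le Cq\zeta^{5/3}$. Put
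$$h=r^--r_*=X(\eta-\Pi\bar\eta),\qquad h'=(Xa)^-,\qquad\theta=c_2\zeta^{-1/3},$$
where $c_2$ is a small constant. Take $u=u_*+\theta h+Xa$. Then $z_j=\zeta$ on $S$, so the sum in (A.11) equals $q\zeta^2+\tilde O(q\zeta^{3/2})$. The remainder in (A.11) is within the order of $\mathcal E_q$.

We have $u^--\bar u=e_u+\theta h+h'$ and $r^--\bar r=h+e_r$. The vector $h$ vanishes on $S$, and $a\perp\eta-\Pi\bar\eta$. So (A.1) gives
$$|\langle h',h\rangle|\le C\sqrt p\,\|a\|\|h\|\le Ct\zeta^{1/3}\|h\|.$$
Using also $\max_i|\bar z_i|=\tilde O(\zeta^{-1/2})$ and $\|h'\|\le Ct\zeta^{5/6}$, we get
$$I_1\ge\tfrac34\theta\|h\|^2-\tilde O(t\zeta^{1/3}\|h\|+t^2\zeta^{5/6})\ge\tfrac12\theta\|h\|^2-\tilde O(t^2\zeta).$$

The vector in $I_2$ is the sum of $[e_u,r^-]$, $[\theta h,r^-]$, $[h',r^-]$ and $[\bar u,h+e_r]$. Their squared norms are at most, respectively,
$$\tilde O(t^2\zeta^{4/3}),\qquad C\theta^2\zeta^{1/3}\|h\|^2,\qquad\tilde O(q\zeta^{5/3}),\qquad\tilde O(\zeta^{-1})(\|h\|^2+t^2).$$
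The first bound uses $|r^-|_\infty\le2T$, the second is (A.3), and the fourth uses Lemma 3 (1).

For the third bound, (A.5) shows that at most $q$ blocks of $h'$ have squared norm above $2C\|a\|^2\log n$. These blocks have total squared norm $\tilde O(q\|a\|^2)$. Hence
$$\|[h',r^-]\|^2=\tilde O\{(qT^2+\|r\|^2)\|a\|^2\}=\tilde O(n\|a\|^2).$$

For small $c_2$, it follows that
$$2I_1-I_2\ge\tfrac12\theta\|h\|^2-\tilde O(q\zeta^{5/3}+\zeta^{4/3}).$$
Since $F(r)\ge L(u,r)$ and $\|h\|\ge c\sqrt n(\|\eta\|-C\zeta^{-1/2})_+$, part 1 follows.

*Step 4: proof of part 2.* Take $\eta=\Pi\bar\eta$, so that $r^-=r_*$. Let $\nu$ be arbitrary, and put $\Delta=\sqrt n\|\nu\|$. Then $I_1=\tilde O(t\Delta+t^2)$.

The set $J=\{i\notin S:\|r_i\|\le\log n\}$ has $n-o(n)$ elements. On $J$, the vector in $I_2$ equals $[Z\nu,r]+[e_u,r]+[\bar u,e_r]$. So (A.6) gives $I_2\ge c\Delta^2-\tilde O(t^2)$.

The sum in (A.11) is at most $q(1+\zeta')^2$. Therefore
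$$L(u,r)\le\mu+W_S(w)+q\zeta^2-c\Delta^2+\tilde O\big(t\sqrt\zeta\,\Delta+q\zeta^{3/2}+t\sqrt{p/\zeta}+t^2\big).$$
Every vector in the column space of $Z$ has the form $u_*+Z\nu$. Maximizing over $\Delta$ proves part 2. ∎

Put $\ell_q=\sqrt{pq\log(n/q)}$, $\ell_0=0$ and $e_0=(1,0)\in\mathbb R^{p+1}$. For $1\le q\le p/\zeta$, we have $\log(n/q)\ge\epsilon\log n$ and $\tilde O(q)=o(\ell_q)$. Also
$$W_\emptyset(e_0)=\|X^\top M\varepsilon\|^2/N-p=O_P(\sqrt p)=o_P(\ell_1). \tag{A.12}$$
The next two lemmas are analogous to the results of Cai *et al.* [14] on extreme eigenvalues of principal minors.

**Lemma 5.** With high probability, uniformly over $S$ with $1\le q\le p/\zeta$ and over unit $w\in\mathcal H_S$,
$$|W_S(w)|\le\Big\{2\sqrt{1-w_0^4}+o(1)\Big\}\ell_q.$$

*Proof.* With high probability, uniformly in $S$,
$$\|B\|\le1+o(1),\qquad\operatorname{tr}B=p+O(q),\qquad W_S(e_0)=o(\ell_q).$$
The first bound is (A.1). The second follows from (A.1) and $\|MX\|_F^2=Np+O_P(\sqrt{Np})$. For the third, apply Lemma 3 and (A.10) to $(\varepsilon,X)$. This gives $W_\emptyset(e_0)-W_S(e_0)=N\|(I-\Pi)b^1\|^2=\tilde O(q)$, and (A.12) applies.

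For each $S$, these three bounds depend only on $\mathcal F_S$ and $\varepsilon$, on which we now condition. Outside $S$ we have $Dw=w_0\varepsilon+\|d\|g$ with $g$ standard Gaussian. So $W_S(w)$ has mean $o(\ell_q)$ and variance
$$4w_0^2\|d\|^2\|B\varepsilon\|^2+2\|d\|^4\|B\|_F^2\le(2+o(1))(1-w_0^4)p.$$

Apply (G2) with $x=q\log(n/q)+q\sqrt{\log n}$. Take a union bound over $q$, over the at most $(en/q)^q$ sets $S$, and over a $(1/\log n)$-net with at most $(3\log n)^{mq+1}$ points. This proves the bound on the net. It follows that the quadratic form $W_S$ has norm $O(\ell_q)$, so passing from the net to the sphere adds only $o(\ell_q)$. ∎

**Lemma 6.** Fix $\alpha\in[0,1)$. Let $\chi=2$ if $\alpha=0$, and $\chi=1$ otherwise. Let $1\le q\le p/\zeta$ be deterministic. With high probability there are a set $S$ of size $q$ and a unit vector $w\in\mathcal H_S$ such that $0<w_0=\alpha+o(1)$, $\|(MDw)_S\|\le\sqrt q\log n$, and
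$$W_S(w)\le-\Big\{\sqrt{2\chi(1-\alpha^4)}-o(1)\Big\}\ell_q.$$

*Proof.* Put $A=X^\top MX/\sqrt N$, $a_0=X^\top M\varepsilon/\sqrt N$ and $\Xi=A^2-pI$. Then
$$W_S(w)\le W(w):=\|w_0a_0+Ad\|^2-p\|w\|^2.$$
By (A.1), the quadratic form $W$ and the matrix $\Xi$ have norm $O(p)$.

The pair $(A,a_0)$ is a function of $(MX,M\varepsilon)$. Since $Mv=0$, the vectors $x_j=X_j^\top v$ are independent standard Gaussian vectors, independent of $(A,a_0)$.

We first show that
$$\operatorname{tr}\Xi=O_P(p^{3/2}),\qquad\|Aa_0\|^2=(1+o_P(1))p^2,\qquad\|\Xi\|_F^2\ge(1-o_P(1))p^3. \tag{A.13}$$
Given the first four columns of $X$, the vectors $(A_{k1},\dots,A_{k4})$, $k>4$, are independent centred Gaussian vectors. Their common covariance is $I+O(n^{-1/2})$ in $L^2$. All entries of $A$ have bounded second moments. Hence $E|\Xi_{11}|=O(\sqrt p)$, which gives the first claim. The second claim follows because, given $X$, the vector $a_0$ is centred Gaussian with covariance $I+o(1)$.

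The same representation shows that $(\Xi_{12},\Xi_{34})/\sqrt p$ converges in law to a pair of independent standard normal variables. By exchangeability of the columns, for each fixed $R$,
$$p^{-2}\sum_{k\ne l}\min(\Xi_{kl}^2/p,R)\to E\min(g^2,R)\quad\text{in }L^2,\qquad g\sim N(0,1).$$
Letting $R\to\infty$ gives the third claim.

Now condition on $(A,a_0)$. Put $s=\sqrt{1-\alpha^2}$ and $f(x)=W(\alpha,sx/\sqrt p)$. The quadratic part of $f$ has norm $O(1)$. For standard Gaussian $x$, (A.12) and (A.13) give $Ef=o(\ell_q)$ and
$$s_f^2=4\alpha^2s^2\|Aa_0\|^2/p+2s^4\|\Xi\|_F^2/p^2\ge(2-o(1))(1-\alpha^4)p.$$

We combine a second moment bound with concentration, a device due to Frieze [15]. Form $q$ disjoint groups of $n_0=\lfloor n/q\rfloor$ subjects. For each set $S$ with one subject from every group, put $x_S=q^{-1/2}\sum_{j\in S}x_j$. Let $\kappa^2=\chi q\log n_0=o(p)$, and let $\mathcal N$ count the sets with $f(x_S)\le Ef-\kappa s_f$. By (G2), each set is counted with probability $e^{-(1+o(1))\kappa^2/2}$.

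If two sets share $k=\rho q$ subjects, their values of $f$ have correlation at most $\rho^\chi$. This holds because the linear part has correlation $\rho$, the quadratic part has correlation $\rho^2$, and the linear part is absent when $\alpha=0$. By (G2) applied to the sum of the two values, both sets are counted with probability at most $\exp\{-(1-o(1))\kappa^2/(1+\rho^\chi)\}$.

Since $\chi\rho^\chi/(1+\rho^\chi)\le\rho$ for $\chi=1,2$, we obtain
$$\frac{E\mathcal N^2}{(E\mathcal N)^2}\le\sum_{k=0}^q\binom qkn_0^{-k}\exp\Big\{\frac{\kappa^2\rho^\chi}{1+\rho^\chi}+o(\kappa^2)\Big\}\le2^qe^{o(\kappa^2)}=e^{o(\kappa^2)}.$$
Thus $P(\mathcal N>0)\ge e^{-o(\kappa^2)}$. By (G3), with high probability the array $(x_j)$ lies within distance $o(\kappa)$ of an array with $\mathcal N>0$.

Each $x_S$ is a 1-Lipschitz function of the array, and $\|x_S\|^2=(1+o(1))p$ by (A.2). Moreover $\|\nabla f(x)\|\le C\sqrt p$ for $\|x\|\le2\sqrt p$. So with high probability some $S$ satisfies
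$$f(x_S)\le Ef-(1-o(1))\kappa s_f\le-\Big\{\sqrt{2\chi(1-\alpha^4)}-o(1)\Big\}\ell_q.$$

Let $w$ be the normalization of $(\alpha+1/n,\,sx_S/\sqrt p)$. Then $W(w)=(1+o(1))f(x_S)+o(1)$.

Finally, $x_S=X_S^\top\mathbf v$, where $\mathbf v$ stacks $q$ copies of $v/\sqrt q$. Hence $MX_Sx_S=M(X_SX_S^\top-pI)\mathbf v$, and (A.2) gives $\|(MDw)_S\|\le C\sqrt{q\log n}$. ∎

**Completion of the proof.** By (A.1), $Q_n(\hat\beta)\le3p+1$. Consider any $\beta$ with $Q_n(\beta)\le3p+1$. Let $w^\beta=(w_0^\beta,d^\beta)$ be its unit vector, and put
$$S=\{i:\|(Dw^\beta)_i\|>T\},\qquad q=|S|.$$
By (A.2), $qT^2\le C(p+q\log n)$, so $q\le p/\zeta$.

The vector $X\Pi d^\beta$ vanishes on $S$. So (A.4) gives $\|\Pi d^\beta\|\le C\zeta^{-1/3}$. After multiplication by a factor in $[1,1+o(1)]$, the residual $Dw^\beta$ therefore has the form $Dw+X\eta$ required in Lemma 4 (1), with $w_0\ge w_0^\beta$.

We have $\mathcal E_q=o\{(q+1)\zeta^2+\ell_q+\ell_1\}$. Lemmas 4 and 5 and (A.12) now give, uniformly over such $\beta$,
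$$Q_n(\beta)\ge\mu+(1-o(1))q\zeta^2-\{2\omega(\|\beta-\beta_0\|)+o(1)\}\ell_q-o(\zeta^2+\ell_1), \tag{A.14}$$
where $\omega(R)=\{1-(1+R^2)^{-2}\}^{1/2}<1$. Note that $\tau_n=(2\ell_1/\zeta^2)^2$.

*Part 1.* Here $2\ell_q\le2q\ell_1\le(1-c)q\zeta^2$. So (A.14) gives $Q_n(\beta)\ge\mu+c\zeta^2$ whenever $q\ge1$. On the other hand, Lemma 4 (2) with $S=\emptyset$ gives
$$\inf_\Theta Q_n\le\mu+W_\emptyset(e_0)+\mathcal E_0=\mu+o_P(\zeta^2).$$
Thus $\hat\beta$ has $S=\emptyset$, $w=e_0$ and $\eta=\beta_0-\hat\beta$. Comparing the last display with Lemma 4 (1), we get
$$n(\|\hat\beta-\beta_0\|-C\zeta^{-1/2})_+^2\le C\zeta^{1/3}(\mathcal E_0+1)=\tilde O(\zeta^{5/3}+\sqrt p)=o(p),$$
where the last step uses $p\ge n^{0.65}$. This proves part 1.

*Parts 2 and 3.* For part 2, take $\alpha=0$ and $\omega_*=1$, and let $R>0$ be arbitrary. For part 3, take $\alpha=(1+R_0^2/4)^{-1/2}$ and $\omega_*=\{(1-\alpha^4)/2\}^{1/2}$, and fix $R>0$ with $\omega(R)<\omega_*$. In both cases we can choose
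$$\omega(R)<\omega_1<\omega_2<\omega_*\quad\text{with}\quad\liminf\omega_2^2\tau_n>1.$$
Define, with the maximum taken over integers,
$$\Gamma(x)=\max_{0\le q\le p/\zeta}(2x\ell_q-q\zeta^2).$$
Then $\Gamma(\omega_2)\ge2\omega_2\ell_1-\zeta^2\ge c\ell_1$, and $0\le\Gamma(\omega_1)\le(\omega_1/\omega_2)\Gamma(\omega_2)$.

Let $q$ attain $\Gamma(\omega_2)$. Then $q\ge1$ and $q\zeta^2\le2\ell_q$, so $\mathcal E_q=o(\ell_q)$. Take $S$ and $w$ from Lemma 6 and $\eta$ from Lemma 4 (2), and put $\beta'=\beta_0-(d+\eta)/w_0$. This point belongs to $\Theta$, since in part 3 its distance from $\beta_0$ is $R_0/2+o(1)$. With high probability,
$$Q_n(\beta')\le\mu-(2\omega_*-o(1))\ell_q+q\zeta^2\le\mu-\Gamma(\omega_2).$$

By (A.14), every $\beta$ with $\|\beta-\beta_0\|\le R$ and $Q_n(\beta)\le3p+1$ satisfies
$$Q_n(\beta)\ge\mu-\Gamma(\omega_1)-o(\ell_1)\ge Q_n(\beta')+c\ell_1.$$
Since $\ell_1\to\infty$, we conclude that $\|\hat\beta-\beta_0\|>R$ with high probability. This proves parts 2 and 3. ∎

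### Proof of Corollary 1

By C1 and equivariance, $\hat\beta-\beta_0$ is spherically symmetric. So it has the law of $\varrho\,g/\|g\|$, where $\varrho=\|\hat\beta-\beta_0\|$ and $g\sim N(0,I_p)$ is independent of $\varrho$.

In part 1, $\varrho\le C\sqrt{p/n}$ with high probability. Hence $\max_j|\hat\beta_j-\beta_{0j}|\le2C\sqrt{\log p/n}$, and the claim follows after enlarging $C$.

In part 2, $\varrho\to\infty$ in probability. With high probability, the largest estimate outside $A_0$ is at least $\varrho\sqrt{\log p/p}$ in absolute value. The estimate of a weakest active coefficient is at most $\beta_{\min}+\varrho\,O_P(p^{-1/2})$ in absolute value, which is of smaller order. Every cutoff that keeps this active variable therefore keeps an inactive one. ∎
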